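# ON LINEAR SECOND-ORDER DIFFERENCE QUOTIENTS WHOSE UPPER LIMITS DETECT CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the upper second-order directional derivatives given by linear difference quotients along a line, with a compactly supported kernel of bounded variation. Nonnegativity of such a derivative forces convexity of $C^1$ functions if and only if the kernel is subharmonic off the origin for $\pm d/dx$, for $d^2/dx^2$, or for the generator of a strictly $\alpha$-stable process with $1<\alpha<2$. Every order $\alpha$ is needed. For each remaining kernel and each non-Lipschitz concave modulus $\omega$, we construct a $C^{1,\omega}$ function on any nontrivial separable normed space which is convex on no segment, although the derivative equals $+\infty$ at every point and in every direction.

**Keywords:** generalized second-order directional derivative, convexity, Schwarz derivative, maximum principle, stable operator.

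**Mathematics Subject Classification:** 26A24, 26A27, 26A51, 49J52.

## 1. Introduction and preliminaries

Convexity of a nonsmooth function can often be recognized from the sign of a generalized second-order derivative. Two such tests use only an upper limit and are classical. One uses the Schwarz derivative of $f$, and the other uses a one-sided upper Dini derivative of $f'$ (see [13]).

K. Pastor [9] compared several second-order directional derivatives, including the lower one of Michel and Penot [8], and reduced the corresponding convexity tests to that of Schwarz. A larger derivative gives a stronger test. It is therefore natural to ask which other upper derivatives can take the place of the Schwarz derivative.

Monotonicity and convexity theorems for symmetric derivatives are given in [15]. Generalized Riemann derivatives, which use finitely many values of a function, were treated by Humke and Laczkovich [3, 4] (see also [12]); this is the work closest to ours. Recent tests based on the constructions of variational analysis can be found in [10, 11].

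We answer the question for all linear quotients along a line which have bounded support and are continuous on $C^1$ (Theorem 3.1). Among formulas with finitely many nodes, only those of Dini type and of Schwarz type work (Corollary 4.1). In general there is a further continuum of tests, of fractional orders, joining these two (Theorem 4.1). All other quotients admit a counterexample in every class $C^{1,\omega}$ larger than $C^{1,1}$. We do not classify lower limits or quotients with a shift transversal to the line. We claim no priority for the cases of Corollary 4.1 in which only values of $f$, or only values of $f'$, occur.

In what follows, $X$ is a real normed space with unit sphere $S_X$, the set $U\subset X$ is open and convex, and $\partial_c$ is the Clarke generalized gradient. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. We write $f\in C^{1,\omega}$ if $\|\nabla f(x)-\nabla f(y)\|\le C\omega(\|x-y\|)$ for some $C$.

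**Definition 1.1** [9]. For a locally Lipschitz $f:U\to\mathbf R$, put
$$f''(x)(h,h)=\liminf_{t\to0}\ \inf\Big\{\tfrac1t\langle y^*-x^*,h\rangle: y^*\in\partial_cf(x+th),\ x^*\in\partial_cf(x)\Big\},$$
$$f''_S(x)(h,h)=\limsup_{t\downarrow0}\frac{f(x+th)+f(x-th)-2f(x)}{t^2}.$$

**Theorem 1.1** [9]. *If $f:U\to\mathbf R$ is locally Lipschitz, then $f''(x)(h,h)\le f_S''(x)(h,h)$. Nonnegativity of either derivative on $U\times S_X$ is equivalent to convexity of $f$.*

**Definition 1.2.** A *kernel* is a compactly supported function $K:\mathbf R\to\mathbf R$ of bounded variation with $\int K=1$. Kernels equal almost everywhere are identified. For $g$ continuous near $s\in\mathbf R$ and small $t>0$, put
$$Q_Kg(s,t)=-\frac1t\int g(s+ty)\,dK(y).\tag{1}$$
For a $C^1$ function $f:U\to\mathbf R$, set $\varphi(s)=f(x+sh)$ and
$$f''_K(x)(h,h)=\limsup_{t\downarrow0}Q_K\varphi'(0,t).$$
If $K$ is absolutely continuous, we also allow locally bounded measurable $g$ and locally Lipschitz $f$. For a nonempty family $\mathcal K$ of kernels, put $f''_{\mathcal K}=\sup_{K\in\mathcal K}f''_K$.

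By the Riesz representation theorem, every continuous linear functional on $C^1[-R,R]$ which vanishes on affine functions and equals $1$ on $y^2/2$ has the form $\varphi\mapsto-\int\varphi'\,dK$ with a kernel $K$. The kernels
$$J_0=\mathbf 1_{[0,1]},\qquad J_1(y)=(1-|y|)_+$$
give the Dini quotient $(\varphi'(t)-\varphi'(0))/t$ and the Schwarz quotient, respectively. The kernel $\mathbf 1_{[z,z+1]}$ gives the Michel–Penot quotient with shift $zh$.

For $g\in C^1$ we have
$$Q_Kg(s,t)=\int K(y)\,g'(s+ty)\,dy.\tag{2}$$
Since $\int dK=0$ and $-\int y\,dK=1$, also
$$\lim_{t\downarrow0}Q_Kg(s,t)=g'(s)\quad\text{whenever $g$ is differentiable at $s$.}\tag{3}$$

**Definition 1.3.** A family $\mathcal K$ (or a single kernel) *detects convexity* if, for all $X$ and $U$, every $C^1$ function $f:U\to\mathbf R$ satisfying $f''_{\mathcal K}(x)(h,h)\ge0$ on $U\times S_X$ is convex.

**Definition 1.4.** A *stable operator of order $\alpha$* is one of the following operators.

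- (D) $L\psi=\psi'$ or $L\psi=-\psi'$, with $\alpha=1$.
- (S) $L\psi=\psi''$, with $\alpha=2$.
- (F) $L\psi(x)=\int[\psi(x+y)-\psi(x)-y\psi'(x)]\,n(y)\,dy$, with $1<\alpha<2$, $p,q\ge0$, $p+q>0$ and
$$n(y)=p\,y^{-1-\alpha}\ \ (y>0),\qquad n(y)=q\,|y|^{-1-\alpha}\ \ (y<0).\tag{4}$$

Let $\mathcal M$ be the set of nonnegative functions in $C_c^\infty(\mathbf R\setminus\{0\})$. A kernel $K$ is *$L$-subharmonic off the origin* if $L(K*m)(0)\ge0$ for all $m\in\mathcal M$, that is, if $LK\ge0$ on $\mathbf R\setminus\{0\}$ in the sense of distributions.

The operators (F) generate the strictly $\alpha$-stable Lévy processes [14], but no probability will be used. The condition has an elementary meaning in each case. For (D), $K$ is nondecreasing on both open half-lines, or nonincreasing on both. For (S), $K$ is convex on both. For (F), the fractional integral
$$W(x)=\int K(y)\,w(y-x)\,dy,\qquad w(y)=y^2n(y),\tag{5}$$
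is convex on both, because Taylor's formula gives $W''=\alpha(\alpha-1)LK$.

Let $C_b^2$ be the space of $C^2$ functions on $\mathbf R$ that are bounded together with their first two derivatives. On this space a stable operator commutes with translations and with convolution by a kernel, and
$$\|L\psi\|_\infty\le C(\|\psi'\|_\infty+\|\psi''\|_\infty),\qquad L[\psi(t\,\cdot)]=t^\alpha(L\psi)(t\,\cdot).\tag{6}$$
By dominated convergence, $L\psi_k(0)\to L\psi(0)$ if $(\psi_k)$ is bounded in $C_b^2$ and converges to $\psi$ locally in $C^2$.

We fix a function $\chi\in C_c^\infty(-2,2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. We shall also need the analytic Fredholm theorem.

**Theorem 1.2** [5, Theorem VII.1.9]. *Let $A_\lambda$ be a holomorphic family of compact operators on a complex Banach space, defined on a connected open subset of $\mathbf C$. If $I+A_\lambda$ is invertible for one $\lambda$, then it is invertible outside a discrete set.*

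## 2. Second-order sufficient conditions for convexity

In this section $L$ is a stable operator, and every member of the nonempty family $\mathcal K$ is $L$-subharmonic off the origin.

**Lemma 2.1.** *Let $G:\mathbf R\to\mathbf R$ be periodic. Assume that $G$ is continuous, or that $G$ is bounded and measurable and all $K\in\mathcal K$ are absolutely continuous. Then there is a point $s$ such that $Q_KG(s,t)\le0$ for all $K\in\mathcal K$ and all $t>0$.*

**Proof.** We first show that
$$L(K*\psi)(0)\ge0\tag{7}$$
for every smooth periodic $\psi\ge0$ with $\psi(0)=0$. If $R>2\varepsilon$, then $\psi\chi(\cdot/R)-\psi\chi(\cdot/\varepsilon)\in\mathcal M$. Since $\psi(0)=\psi'(0)=0$, the functions $\psi\chi(\cdot/\varepsilon)$ stay bounded in $C_b^2$ as $\varepsilon\downarrow0$. Their supports shrink to a point and $K$ is bounded, so their convolutions with $K$ tend to zero in $C_b^2$. As $R\to\infty$, the functions $K*(\psi\chi(\cdot/R))$ stay bounded in $C_b^2$ and converge to $K*\psi$ locally in $C^2$. This gives (7).

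Suppose that $G$ is a trigonometric polynomial. For $\xi\ne0$, the operator $L$ multiplies $e^{i\xi y}$ by a nonzero number. In case (F), the real part of this number is $\int(\cos\xi y-1)n(y)\,dy<0$. Hence there is a real trigonometric polynomial $v$ with $Lv(y)=G'(-y)$.

Let $v$ attain its maximum at $-s$. Applying (7) to $\psi(y)=v(-s)-v(-s+ty)$ and using (6) and (2), we obtain
$$0\le\int K(y)\,L\psi(-y)\,dy=-t^\alpha\int K(y)\,G'(s+ty)\,dy=-t^\alpha Q_KG(s,t).$$
The point $s$ depends neither on $K$ nor on $t$.

In general, let $G_j$ be the Fejér means of $G$, and choose the corresponding points $s_j$ in one period. The function $Q_KG(\cdot,t)$ is continuous, and $Q_KG_j(\cdot,t)$ are its Fejér means, so they converge to it uniformly. Any cluster point of $(s_j)$ has the required property. ■

**Theorem 2.1.** *The family $\mathcal K$ detects convexity. If all its members are absolutely continuous, then every locally Lipschitz $f:U\to\mathbf R$ with $f''_{\mathcal K}\ge0$ on $U\times S_X$ is also convex.*

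**Proof.** Suppose that $f''_{\mathcal K}\ge0$ and that a restriction $\varphi(s)=f(x+sh)$, $h\in S_X$, is not convex. Then $g=\varphi'$ has Lebesgue points $a<b$ with $d=g(a)-g(b)>0$. Put $P=2(b-a)$ and define $g_0$ on $\mathbf R$ by
$$g_0=g\ \text{ on }[a,b],\qquad g_0=g(b)\ \text{ on }[b,a+P],\qquad g_0(s+P)=g_0(s)-d.$$

Fix $K_1\in\mathcal K$. For $c\in\{a,b\}$,
$$\tau\,Q_{K_1}g_0(c,\tau)=-\int[g_0(c+\tau y)-g_0(c)]\,dK_1(y)\to0\quad\text{as }\tau\downarrow0.\tag{8}$$
In the $C^1$ case this holds because $g_0$ is continuous. In the Lipschitz case, the integrand is bounded and tends to zero in measure on the support of $K_1$, and $dK_1$ is absolutely continuous.

Choose a probability density $\rho\in C_c^\infty(\mathbf R)$ with $\kappa=\int\rho K_1>0$. Let $r$ be a smooth function with
$$r'(s)=\frac d{3P}+\frac d{3\tau}\sum_{j\in\mathbf Z}\Big[\rho\Big(\frac{s-a-jP}\tau\Big)+\rho\Big(\frac{s-b-jP}\tau\Big)\Big].$$
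Then $r(s+P)=r(s)+d$, so $G=g_0+r$ is periodic. For small $\tau$ and $c\in\{a,b\}$, formula (2) gives
$$Q_{K_1}r(c,\tau)=\frac d{3P}+\frac{d\kappa}{3\tau}.$$
By (8), we can fix $\tau$ so that $Q_{K_1}G(c,\tau)>0$ at both points.

Take $s\in[a,a+P)$ from Lemma 2.1. Then $s\ne a,b$, and (3) applied to $r$ gives
$$\sup_{K\in\mathcal K}\ \limsup_{t\downarrow0}Q_Kg_0(s,t)\le-r'(s)<0.$$
Near $s$, however, $g_0$ is either constant or equal to $g$. In both cases the left-hand side is nonnegative, a contradiction. ■

## 3. Counterexamples for the remaining kernels

Now let $\mathcal K$ be an arbitrary nonempty family of kernels. Let $E\subset C_b^2$ be the Banach space of functions vanishing at infinity together with their first two derivatives. Write $K^{[t]}=t^{-1}K(\cdot/t)$. We use two convex cones in $E$:
$$\mathcal H=\Big\{\sum_{i=1}^NK_i^{[t_i]}*m_i:\ N\ge1,\ K_i\in\mathcal K,\ t_i>0,\ m_i\in\mathcal M\Big\},$$
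$$\mathcal O=\{\psi\in E:\ \psi(0)>0,\ \psi''(0)<0,\ \psi(y)<\psi(0)\text{ for all }y\ne0\}.$$
The set $\mathcal O$ is relatively open in the hyperplane $\{\psi'(0)=0\}$.

The condition $\mathcal H\cap\mathcal O=\emptyset$ is a version of the classical maximum principle for potentials [7]. We show that its failure yields a counterexample, and that its validity yields a stable operator.

**Lemma 3.1.** *If $\mathcal H\cap\mathcal O\ne\emptyset$, then there are a periodic $C^2$ function $\Phi$ and finitely many pairs $(K_i,t_i)\in\mathcal K\times(0,\infty)$ such that*
$$\max_iQ_{K_i}\Phi'(s,t_i)\ge1\quad\text{for every }s\in\mathbf R.$$

**Proof.** Let $H=\sum_{i=1}^NK_i^{[t_i]}*m_i\in\mathcal O$, and let $S$ be the union of the supports of the $m_i$. This set is compact and does not contain $0$. After multiplying $H$ by a positive constant, we have
$$\max_SH<1<H(0).$$
Put $T_iu(s)=\int K_i(y)u(s+t_iy)\,dy$. For continuous $u$, Fubini's theorem gives
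$$\int Hu=\sum_i\int m_i\,T_iu.\tag{9}$$

For $\lambda$ in a connected complex neighbourhood of $[0,1]$, the function $1-\lambda H$ has no zero on $S$. Define operators on the complex space $C_0(\mathbf R)$ by
$$A_\lambda u=\sum_i\frac{\lambda m_i}{1-\lambda H}\,T_iu\ \text{ on }S,\qquad A_\lambda u=0\ \text{ off }S.$$
They depend holomorphically on $\lambda$, and they are compact by the Arzelà–Ascoli theorem. Since $A_0=0$, Theorem 1.2 provides $\lambda\in(0,1)$ such that $\lambda H(0)>1$ and $I+A_\lambda$ is invertible.

Choose a nonzero continuous $\rho\ge0$ supported in $\{\lambda H>1\}$. This set is disjoint from $S$. The solution of $u+A_\lambda u=\rho$ is real and equals $\rho$ off $S$, so it has compact support. On the whole line,
$$(1-\lambda H)u+\lambda\sum_im_iT_iu=(1-\lambda H)\rho.\tag{10}$$
Integrating and using (9), we get
$$\int u=\int(1-\lambda H)\rho<0.$$
On the other hand, if $u(s)<0$, then $s\in S$, and (10) shows that $T_iu(s)>0$ for some $i$.

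Choose $P$ so that $u$ and all $T_iu$ are supported in $(-P/2,P/2)$, and put
$$c=-\frac1P\int u>0,\qquad V=c+\sum_{j\in\mathbf Z}u(\cdot-jP).$$
The periodic function $V$ has mean zero. At every point, one of $V,T_1V,\dots,T_NV$ is at least $c$.

Add one more pair $(K_0,t_0)$, with $K_0=K_1$ and $t_0$ so small that $|T_0V-V|\le c/2$. Then $\max_{0\le i\le N}T_iV\ge c/2$. By (2), it suffices to take a periodic $\Phi$ with $\Phi''=2V/c$. ■

The next step is the usual condensation of singularities by a lacunary series.

**Proposition 3.1.** *Let $\mathcal H\cap\mathcal O\ne\emptyset$, let $X\ne\{0\}$ be separable, and let $\omega$ be a modulus with $\omega(r)/r\to\infty$ as $r\downarrow0$. Then there is $f\in C^{1,\omega}(X)$ such that*
$$f''_{\mathcal K}(x)(h,h)=+\infty\quad\text{for all }x\in X,\ h\in S_X.\tag{11}$$

**Proof.** By separability, there is a sequence $\ell_k\in S_{X^*}$ such that, for each $h\ne0$, some functional $\ell$ with $\ell(h)>0$ occurs in it infinitely often. Put $\varepsilon_0=1$ and choose $\varepsilon_k>0$ successively so that
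$$k!\,\varepsilon_k\le2^{-k}\min\{\varepsilon_{k-1},\omega(\varepsilon_k)\}.$$
With $\Phi$ from Lemma 3.1, define
$$f(x)=\sum_{k=1}^\infty k!\,\varepsilon_k^2\,\Phi\big(\ell_k(x)/\varepsilon_k\big).$$
This series and the series of gradients converge uniformly. Monotonicity and concavity of $\omega$ give $\min\{r,\varepsilon\}\le\varepsilon\omega(r)/\omega(\varepsilon)$. Hence, for $r=\|x-y\|$,
$$\|\nabla f(x)-\nabla f(y)\|\le C\sum_kk!\min\{r,\varepsilon_k\}\le C\omega(r).$$

Fix $x\in X$ and $h\in S_X$, and put $\varphi(s)=f(x+sh)$. Take $\ell$ as above and set $\theta=\ell(h)>0$. For each $k$ with $\ell_k=\ell$, choose $i$ such that $Q_{K_i}\Phi'(\ell(x)/\varepsilon_k,t_i)\ge1$, and put $t=\varepsilon_kt_i/\theta$.

By (2), the $k$-th term of the series contributes at least $\theta^2k!$ to $Q_{K_i}\varphi'(0,t)$, and the $j$-th term contributes at most $Cj!$ in absolute value. For $j>k$, formula (1) gives the better bound $Cj!\,\varepsilon_j/\varepsilon_k\le C2^{-j}$. The constants do not depend on $j$ or $k$. Thus
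$$Q_{K_i}\varphi'(0,t)\ge\theta^2k!-C\sum_{j<k}j!-C\longrightarrow+\infty.$$
Some index $i$ is chosen infinitely often, and (11) follows. ■

We turn to the other case. The fixed point argument below is M. G. Krein's method for finding a common eigenfunctional of commuting positive operators [6].

**Lemma 3.2.** *If $\mathcal H\cap\mathcal O=\emptyset$, then there are $\alpha\in\mathbf R$ and a nonzero $\Lambda\in E^*$ such that $\Lambda\ge0$ on $\mathcal H$, $\Lambda\le0$ on $\mathcal O$, and*
$$\Lambda(\psi(t\,\cdot))=t^\alpha\Lambda\psi\qquad(\psi\in E,\ t>0).\tag{12}$$

**Proof.** If $H'(0)$ does not take both signs on $\mathcal H$, one of the functionals $\pm\psi'(0)$ will do. Otherwise choose $H_\pm\in\mathcal H$ with $H_\pm'(0)=\pm1$, and choose $\psi_0\in\mathcal O$.

The convex cone $\mathcal P=\mathcal H-\mathcal O$ does not contain zero, and $e=H_++H_--\psi_0$ is an interior point of it. Indeed, if $\psi$ is small and $c=\psi'(0)$, then
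$$e+\psi=\big[(1+c)H_++H_-\big]-\big[\psi_0-\psi+cH_+\big]\in\mathcal H-\mathcal O.$$
Consequently, there is $\delta>0$ such that $\Lambda e\ge\delta\|\Lambda\|$ whenever $\Lambda\ge0$ on $\mathcal P$. By the Hahn–Banach and Banach–Alaoglu theorems, the convex set
$$B=\{\Lambda\in E^*:\Lambda\ge0\text{ on }\mathcal P,\ \Lambda e=1\}$$
is nonempty and weak\* compact. Since $\mathcal H$ and $\mathcal O$ are cones, its members have the required signs.

The dilations $D_t\psi=\psi(t\,\cdot)$ are automorphisms of $E$ preserving $\mathcal H$ and $\mathcal O$. Hence $\Lambda\mapsto\Lambda D_t/\Lambda(D_te)$ is a weak\* continuous map of $B$ into itself. By the Schauder–Tychonoff theorem, its set $B_t$ of fixed points is nonempty and compact.

We have $B_t\subset B_{t^j}$ for $j\in\mathbf Z$. The sets $B_t$ with $t=2^{1/2^k}$ therefore decrease with $k$, and they have a common element $\Lambda$. Define $\alpha$ by $\Lambda D_2=2^\alpha\Lambda$. Then (12) holds for all $t=2^{j/2^k}$. It holds for all $t>0$ because $t\mapsto D_t\psi$ is continuous in $E$. ■

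For any $\Lambda$ satisfying (12) and any $m\in C_c^\infty(\mathbf R)$, a change of variables gives
$$\Lambda\big(K*m(\cdot/\varepsilon)\big)=\varepsilon^{1-\alpha}\Lambda\big(K(\varepsilon\,\cdot)*m\big).\tag{13}$$

**Lemma 3.3.** *Let $\Lambda\in E^*$ satisfy (12) with $\alpha>0$, and suppose that off the origin it is given by a density (4) with $p,q\ge0$ and $p+q>0$. If $K$ is a kernel with $\Lambda(K*m)\ge0$ for all $m\in\mathcal M$, then*
$$\limsup_{\varepsilon\downarrow0}\ \varepsilon^{1-\alpha}\Lambda\big(K(\varepsilon\,\cdot)*\chi\big)<0.\tag{14}$$

**Proof.** Assume $p>0$; the other case is symmetric. As $x\to\infty$, we have $\int K(y)n(x+y)\,dy/n(x)\to1$. So $\Lambda(K*m_0)>0$ for some $m_0\in\mathcal M$ with $m_0\le1$, supported far to the right.

For small $\varepsilon$ and large $R$, the function $\chi(\cdot/R)-\chi(\cdot/\varepsilon)-m_0$ belongs to $\mathcal M$. Therefore
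$$\Lambda\big(K*\chi(\cdot/\varepsilon)\big)\le\Lambda\big(K*\chi(\cdot/R)\big)-\Lambda(K*m_0).$$
Since $\|K(R\,\cdot)*\chi\|_E\le C/R$, the first term on the right is $O(R^{-\alpha})$ by (13). Let $R\to\infty$ and apply (13) on the left. ■

The next proof starts from the homogeneous one-dimensional case of Courrège's description of the positive maximum principle [2]. We include the argument.

**Proposition 3.2.** *If $\mathcal H\cap\mathcal O=\emptyset$, then there is a stable operator $L$ such that all $K\in\mathcal K$ are $L$-subharmonic off the origin.*

**Proof.** Take $\Lambda$ and $\alpha$ from Lemma 3.2, and fix $K\in\mathcal K$. It suffices to show that $\Lambda$ is a positive multiple of $\psi\mapsto L\psi(0)$ for a stable operator $L$. As $C_c^\infty$ is dense in $E$, we regard $\Lambda$ as a distribution.

If $m\in\mathcal M$ and $\psi_0\in\mathcal O$, then $\varepsilon\psi_0-m\in\mathcal O$ for every $\varepsilon>0$. Hence $\Lambda m\ge0$, and off the origin $\Lambda$ is a nonnegative measure. By (12), this measure multiplied by $|y|^\alpha$ is invariant under dilations. So $\Lambda$ has a density (4) off the origin, with $p,q\ge0$.

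Recall that a distribution supported at the origin and satisfying (12) is a multiple of $\psi^{(\alpha)}(0)$ if $\alpha$ is a nonnegative integer, and is zero otherwise.

Suppose $p=q=0$. Since $\Lambda\in E^*$ and $\Lambda\le0$ on $\mathcal O$, it is a positive multiple of $-\psi(0)$, $\pm\psi'(0)$ or $\psi''(0)$. The first possibility gives $K\le0$, contrary to $\int K=1$. The others are (D) and (S).

Suppose $p+q>0$. The functions
$$\chi(y/R)-\chi(y)\quad(R\ge2),\qquad y^2\big(\chi(y)-\chi(y/\varepsilon)\big)\quad(\varepsilon\le1/2)$$
form a bounded subset of $E$. Evaluating $\Lambda$ on them shows that $0<\alpha<2$. If $\alpha>1$, then $\Lambda$ differs from the functional in (F) by a distribution supported at the origin and satisfying (12). This difference is zero, and we are done.

It remains to exclude $\alpha\le1$. The functions $K(\varepsilon\,\cdot)*\chi$ are bounded in $E$, because $K$ is bounded. Thus (14) excludes $\alpha<1$.

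Let $\alpha=1$. Applying (12) to $y\chi(y)$ gives
$$0=\Lambda\big(y\chi(y/2)-y\chi(y)\big)=(p-q)\log2.$$
Hence $p=q>0$ and, for some $b\in\mathbf R$,
$$\Lambda\psi=p\int_0^\infty\frac{\psi(y)+\psi(-y)-2\psi(0)}{y^2}\,dy+b\psi'(0).$$
Put $\gamma=K(0+)-K(0-)$, and let $m\in C_c^\infty(\mathbf R)$. As $\varepsilon\downarrow0$, the functions $K(\varepsilon\,\cdot)*m$ stay bounded in $C_b^2$ and converge locally in $C^2$ to a primitive of $\gamma m$. Dominated convergence and integration by parts yield
$$\lim_{\varepsilon\downarrow0}\Lambda\big(K(\varepsilon\,\cdot)*m\big)=\gamma\Big(p\int_0^\infty\frac{m(y)-m(-y)}y\,dy+b\,m(0)\Big).$$
By (13), this limit is nonnegative for $m\in\mathcal M$. Taking $m$ supported in each half-line in turn, we get $\gamma=0$. The limit is then zero for $m=\chi$, which contradicts (14). ■

We can now state the main result.

**Theorem 3.1.** *Let $\mathcal K$ be a nonempty family of kernels. Let $X\ne\{0\}$ be a separable normed space, and let $\omega$ be a modulus with $\omega(r)/r\to\infty$ as $r\downarrow0$. The following conditions are equivalent.*

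- (a) *$\mathcal K$ detects convexity.*
- (b) *No $f\in C^{1,\omega}(X)$ satisfies $f''_{\mathcal K}(x)(h,h)=+\infty$ for all $x\in X$ and $h\in S_X$.*
- (c) *There is one stable operator $L$ such that every $K\in\mathcal K$ is $L$-subharmonic off the origin.*

*Moreover, any $C^1$ function satisfying (11) is convex on no segment.*

**Proof.** A monotone function is differentiable almost everywhere, so the last assertion follows from (3). This gives (a) ⇒ (b). If (b) holds, then $\mathcal H\cap\mathcal O=\emptyset$ by Proposition 3.1, and Proposition 3.2 gives (c). Theorem 2.1 gives (c) ⇒ (a). ■

**Remark 3.1.** The assumption on $\omega$ cannot be weakened. If it fails, then $C^{1,\omega}\subset C^{1,1}$. For $f\in C^{1,1}$, the derivative $\varphi'$ along a line is absolutely continuous. By (3), the inequality $f''_{\mathcal K}\ge0$ then implies convexity for every family $\mathcal K$.

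## 4. Relations among the convexity tests

We begin with the quotients
$$\frac1{t^2}\sum_{j=1}^N\big[a_j\varphi(b_jt)+c_jt\,\varphi'(b_jt)\big]\tag{15}$$
with distinct nodes $b_j$, which equal $\varphi''(0)$ on polynomials of degree at most two. Their kernels are piecewise affine, with $K''=\sum_j(a_j\delta_{b_j}-c_j\delta'_{b_j})$.

**Corollary 4.1.** *The kernel $K$ of (15) detects convexity if and only if one of the following holds.*

- *Schwarz type: $c_j=0$ and $a_j\ge0$ whenever $b_j\ne0$.*
- *Dini type: $K$ is nonincreasing on both open half-lines, or nondecreasing on both.*

**Proof.** These conditions express subharmonicity for (S) and (D). By Theorem 3.1, we only have to show that (F) adds nothing.

Away from the nodes, the function (5) satisfies
$$W''(x)=\sum_j\big[a_jw(b_j-x)+c_jw'(b_j-x)\big].$$
If $W$ is convex near $b_j\ne0$, this expression is nonnegative and integrable near $b_j$. Near zero, $w$ is integrable and $w'$ is not, so $c_j=0$. Since $w$ is nonnegative and unbounded near zero, $a_j\ge0$. ■

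**Example 4.1.** By Corollary 4.1 and Theorem 3.1, each of the following quotients admits a counterexample satisfying (11).

1. The five-point quotient $[-\varphi(2t)+16\varphi(t)-30\varphi(0)+16\varphi(-t)-\varphi(-2t)]/(12t^2)$.
2. The Michel–Penot quotient with shift $zh$, where $z\notin\{0,-1\}$.
3. Every proper convex combination of the Dini and Schwarz quotients.

Thus the open segment joining $J_0$ and $J_1$ contains no convexity test. These two kernels can nevertheless be joined by a curve of tests. For $0<\beta<1$, put
$$J_\beta(y)=(1+\beta)\Big[\Big(\frac{1-y}2\Big)_+^\beta-(-y)_+^\beta\Big]\quad(y\ge-1),\qquad J_\beta(y)=0\quad(y<-1).$$
This is an absolutely continuous, nonnegative kernel supported in $[-1,1]$. It increases on $[-1,0]$, and it is decreasing and strictly concave on $[0,1]$. It tends in $L^1$ to $J_0$ as $\beta\to0$, and to $J_1$ as $\beta\to1$.

Up to a factor, $J_\beta$ is the known Green function of an interval for a completely asymmetric stable process [1]. We verify what we need directly.

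**Proposition 4.1.** *For $0\le\beta\le1$, the kernel $J_\beta$ is subharmonic off the origin for a stable operator of order $1+\beta$, and for no stable operator of another order.*

**Proof.** The kernel $J_0$ is subharmonic off the origin for $-d/dx$. Its jump at $1$ excludes (S) and, by the proof of Corollary 4.1, also (F). The kernel $J_1$ is convex on both half-lines.

Let $0<\beta<1$, and take $\alpha=1+\beta$, $p=1$, $q=0$ in (5). Let $\widetilde J$ be given on the whole line by the first formula for $J_\beta$. Then $\widetilde J<0$ on $(-\infty,-1)$. The beta integral
$$\int_x^\infty(c-y)_+^\beta(y-x)^{-\beta}\,dy=\mathrm B(1+\beta,1-\beta)\,(c-x)_+$$
shows that the transform (5) of $\widetilde J$ is
$$\widetilde W(x)=C_\beta\big[2^{-\beta}(1-x)_+-(-x)_+\big],\qquad C_\beta>0.$$
This function is convex on $[0,\infty)$ and affine on $(-\infty,0]$.

The transform $W$ of $J_\beta$ is continuous and satisfies $W\ge\widetilde W$, with equality on $[-1,\infty)$. On $(-\infty,-1]$ it equals $\int_{-1}^1J_\beta(y)(y-x)^{-\beta}dy$, which is convex. Hence $W-\widetilde W$ is convex on $(-\infty,0]$, and $W$ is convex on both half-lines.

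We now exclude the other orders for $0<\beta\le1$. The shape of $J_\beta$ excludes (D), and it excludes (S) if $\beta<1$. Suppose that $J_\beta$ is subharmonic off the origin for an operator (F) of order $\alpha$. Since $J_\beta$ is $\beta$-Hölder and $\int\chi'=\int\chi''=0$, the first two derivatives of $J_\beta(\varepsilon\,\cdot)*\chi$ are uniformly $O(\varepsilon^\beta)$. By (6) and (14), $\alpha\ge1+\beta$. This settles the case $\beta=1$.

Finally, suppose $\alpha>1+\beta$. Almost everywhere,
$$W'(x)=\int J_\beta'(y)\,w(y-x)\,dy.$$
For $x$ near $1$, the integral over $y\le1/2$ is bounded. On $(1/2,1)$, the function $J_\beta'$ is a negative multiple of $(1-y)^{\beta-1}$. Take $x=1-r$ if $p>0$, and $x=1+r$ otherwise. The interval $(1-r,1)$ then gives
$$W'(x)\le C-c\,r^{1+\beta-\alpha},\qquad c>0.$$
So $W'$ is unbounded near $1$, which is impossible for a convex function. ■

Both parts of Theorem 1.1 hold for these new derivatives.

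**Theorem 4.1.** *Let $0<\beta<1$, and let $f:U\to\mathbf R$ be locally Lipschitz. Then*
$$f''(x)(h,h)\le f''_{J_\beta}(x)(h,h)\qquad(x\in U,\ h\in S_X),$$
*and $f$ is convex if and only if $f''_{J_\beta}\ge0$ on $U\times S_X$.*

**Proof.** Fix $x^*\in\partial_cf(x)$ and put $\varphi(s)=f(x+sh)$. For almost every small $s$, we have $\varphi'(s)\in\langle\partial_cf(x+sh),h\rangle$ (see [9, Lemma 2.4]). Furthermore,
$$Q_{J_\beta}\varphi'(0,t)=\int\frac{\varphi'(ty)-\langle x^*,h\rangle}{ty}\,\big(-yJ_\beta'(y)\big)\,dy,$$
and $-yJ_\beta'(y)$ is a probability density. This proves the inequality.

If $f$ is convex, then $f''\ge0$ by Theorem 1.1, and so $f''_{J_\beta}\ge0$. The converse follows from Proposition 4.1 and Theorem 2.1. ■

No two of these tests are related by an inequality, and no two can be combined by taking their maximum.

**Corollary 4.2.** *Let $0\le\beta<\beta'\le1$, and let $X$ and $\omega$ be as in Theorem 3.1. There is $f\in C^{1,\omega}(X)$, convex on no segment, such that*
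$$\max\{f''_{J_\beta}(x)(h,h),\,f''_{J_{\beta'}}(x)(h,h)\}=+\infty\qquad(x\in X,\ h\in S_X).$$
*For this $f$, neither derivative dominates the other on $X\times S_X$.*

**Proof.** By Proposition 4.1, the family $\{J_\beta,J_{\beta'}\}$ violates condition (c) of Theorem 3.1, which provides $f$. If one derivative dominated the other, it would equal $+\infty$ everywhere. Then $f$ would be convex by Theorem 2.1. ■
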